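# A Scale-Free 2ν Constraint: Approximating Both Error Rates of a Linear Classifier on Reweighted and Displaced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When the 2ν-SVM has a nontrivial solution, its parameters $\nu_+$ and $\nu_-$ bound the training errors in the two classes. It can, however, be trivial even though some linear classifier meets both bounds. We replace its box constraint by a sum-of-squares constraint, prove that the new constraint is convex, and derive an algorithm with a guarantee on both true error rates. Suppose that some linear classifier has margin error probabilities at most $\nu_\pm$ at margin $\rho$. Suppose also that each class arises from a standard Gaussian, or from the uniform distribution on the Boolean cube, by multiplying the density by at most $R$, moving every point by at most $B$, and applying an affine map. With high probability the algorithm returns a linear classifier with error rates $O(\nu_\pm(B^2+\log(2R/\nu_\pm)))$. For an isotropic log-concave reference distribution the logarithm is squared. The number of real arithmetic operations is polynomial in the dimension, $1/\nu_\pm$ and $\log(1/\rho)$. Neither it nor the sample size depends on $R$ or $B$, and the reference distributions need not be known.

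## 1 Introduction

A user of a cost-sensitive classifier would like to name a miss rate and a false alarm rate, and to receive a classifier that comes close to both whenever such a classifier exists. The 2ν-SVM, analyzed by Davenport [1] after its introduction in [2], provides part of this. If its solution is nontrivial, then $\nu_+$ and $\nu_-$ bound the two training error rates. The converse is missing: the existence of a good classifier does not imply that the solution is nontrivial. Other approaches to Neyman-Pearson classification either minimize the number of errors directly [3], which is intractable in high dimension, or compare with the best value of a convex surrogate loss [4].

Some loss is unavoidable. Even for the total error on Boolean data, approximating the best linear classifier within any constant factor is NP-hard [5], and the classical factors for arbitrary distributions on $\mathbb R^d$ are nearly linear in $d$ [6, 7]. Far better guarantees are known when the features are Gaussian or log-concave [8–11], or uniform on the cube [12, 13], in several cases allowing a small fraction of corrupted points. A class distribution, however, need not resemble any of these models. It may be a rare and irregular part of a Gaussian population, further altered by selection and measurement. Polynomial regression [14] can be applied when the density relative to a Gaussian is at most $R$, but its direct analysis calls for a degree polynomial in $R$.

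In this report we show that such a distortion costs only $\log R$ in the approximation factor and nothing in time or sample size. If a linear classifier has margin error probabilities $\nu_\pm$, at a margin that may be exponentially small, we find one with error rates $O(\nu_\pm\log(2R/\nu_\pm))$. Moving every point by up to $B$ standard deviations adds $O(B^2)$ to the factor. The bound for each class involves only the parameters of that class. For example, on the cube the factor is $O(\Delta+\log(2/\nu))$ for every distribution whose collision entropy is at least $d-\Delta$ bits. To our knowledge, no earlier polynomial-time algorithm has a dimension-free factor polylogarithmic in $R$, even for the total error and a known Gaussian reference. We do not claim to improve the bounds of [8–13] in their own undistorted settings.

Bounded density ratios appear as a model in smoothed online learning [15], and displacements combined with outliers are studied in [16]. Our algorithm updates a classifier with an average of misclassified points, as in [17, 18]. It rescales individual points, as in Forster's transform [19] and Maronna's scatter estimators [20]. It certifies fourth moments by sums of squares [21], a tool applied to linear classification in [22]. We add two facts: the rescalings that admit such a certificate form a convex cone, and a good rescaling exists under the distortions above.

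Section 2 recalls the 2ν-SVM. Section 3 defines the new constraint, and Section 4 proves that it is convex and can be approximately solved. Section 5 states the algorithm and the theorems. Section 6 concludes, and Section 7 contains the proofs of the theorems.

## 2 Review of the 2ν-SVM

We are given $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i=1,\dots,n$. Let $I_\pm=\{i:y_i=\pm1\}$ and $n_\pm=|I_\pm|$. We use the linear kernel throughout. After normalization, the dual of the 2ν-SVM [1, 2] is

$$
(D_{2\nu})\qquad \min_\alpha\Big\|\sum_i\alpha_iy_ix_i\Big\|^2\quad\text{subject to}\quad \sum_{i\in I_\pm}\alpha_i=1,\qquad 0\le\alpha_i\le\frac1{\nu_\pm n_\pm}\ \text{ for } i\in I_\pm .
$$

This is the squared distance between two reduced convex hulls [23]. If it is positive, at most $\nu_\pm n_\pm$ points of each class are margin errors [1, Proposition 3]. Otherwise the solution is trivial.

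One point can make the solution trivial on the whole parameter square. On the real line, put all negative points at $-1$, one positive point at $1-2n_+$, and the other positive points at $1$. The class means coincide, so uniform weights have objective value zero for every $(\nu_+,\nu_-)\in(0,1]^2$. Yet $\operatorname{sgn}(x)$ makes a single error. The box constraint limits the weight of the outlier, but not the product of its weight and its distance from a hyperplane.

We will work in homogeneous coordinates. Let $D=d+1$, write a classifier as $u=(w,b)\in\mathbb R^D$, and represent an example by

$$z=z(x,y)=\frac{y\,(x,1)}{\|(x,1)\|}.$$

The example is an *error* of $u$ if $\langle u,z\rangle\le0$. It is a *margin error* of $u\neq0$ if $\langle u,z\rangle<\rho\|u\|$. We fix $0<\rho\le D^{-1/2}$. The upper bound loses no generality, since decreasing $\rho$ only removes margin errors.

Running times count arithmetic operations, square roots and comparisons of real numbers. The letter $C$ denotes absolute constants. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, inequalities are in the semidefinite order, and $A(u)$ means $u^TAu$.

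## 3 A Scale-Free Constraint

Consider polynomials in $(u,v)$ that are homogeneous of degree two in each of $u$ and $v$. Write $F\preceq G$ if $G-F$ is a sum of squares of bilinear forms $u^TMv$. Call a linear functional $\tilde{\mathbb E}$ on these polynomials *positive* if it is nonnegative on all such squares. The sums of squares form a closed convex cone, so $F\preceq G$ if and only if $\tilde{\mathbb E}F\le\tilde{\mathbb E}G$ for all positive $\tilde{\mathbb E}$. We use the following elementary rules.

1. The relation $\preceq$ implies the pointwise inequality. It is preserved by sums, expectations, and linear substitutions in $u$ and in $v$.
2. If $q_1\le q_2$ and $q_3\ge0$ are quadratic forms, then $q_1(u)q_3(v)\preceq q_2(u)q_3(v)$, and likewise with $u$ and $v$ exchanged.
3. An inequality between quadratic forms in a matrix $M$, valid for all $M$, yields the relation $\preceq$ upon setting $M=uv^T$.
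4. By Lagrange's identity, $\langle u,v\rangle^2\preceq\|u\|^2\|v\|^2$.

For a nonzero vector of weights $a\ge0$, define

$$
Q_i(u)=\langle u,z_i\rangle^2+\rho^2\|u\|^2,\qquad Q_a=\sum_ia_iQ_i,\qquad F_a(u,v)=\sum_ia_i^2\langle u,z_i\rangle^2\langle v,z_i\rangle^2,
$$

and

$$
\kappa(a)=\min\{\kappa:F_a\preceq\kappa\,Q_a(u)Q_a(v)\}
=\max\{\tilde{\mathbb E}F_a:\ \tilde{\mathbb E}\text{ positive},\ \tilde{\mathbb E}[Q_a(u)Q_a(v)]=1\}. \tag{1}
$$

For a class in which $t$ margin errors are allowed, our constraint is

$$\kappa(a)\le\frac1{144\,t}. \tag{2}$$

The box constraint spreads the weights over at least $\nu_\pm n_\pm$ points. Constraint (2) spreads the numbers $a_i\langle u,z_i\rangle^2$ over order $t$ points or more, for all $u$ at once and at every scale above the floor set by $\rho$.

The maximum in (1) is a semidefinite program. In coordinates where $Q_a(u)=\|u\|^2$, its variable is the positive semidefinite matrix $(\tilde{\mathbb E}[u_ju_{j'}v_kv_{k'}])$ of order $D^2$ and trace one. The matrix $I/D^2$ is strictly feasible. The objective is given by a positive semidefinite matrix $G$, so its maximum lies between $\operatorname{tr}G/D^2$ and $\operatorname{tr}G$. Hence a feasible $\tilde{\mathbb E}$ attaining at least half the maximum can be found in time polynomial in $n$ and $D$ [24].

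## 4 Properties of the Constraint

We first show that weights obeying (2) produce a point that every good classifier labels correctly.

**Proposition 1.** *Suppose that $a$ satisfies (2) and $\sum_ia_i=1$, and let $c=\sum_i\sqrt{a_i}\,z_i$. If a unit vector $u$ has at most $t$ margin errors on the support of $a$, then $\langle u,c\rangle>\rho/3$.*

*Proof.* Write $\kappa=\kappa(a)$. Summing $F_a(u,v)\le\kappa Q_a(u)Q_a(v)$ over all pairs of coordinate vectors gives $\sum_i a_i^2\le\kappa(1+D\rho^2)^2\le4\kappa$. The set $T$ of margin errors therefore has weight at most $\sqrt{4t\kappa}\le1/6$.

Let $\eta_i=\sqrt{a_i}\langle u,z_i\rangle$. Then $\|\eta\|_2^2\ge\rho^2/2$, so $Q_a(u)\le3\|\eta\|_2^2$ and $\|\eta\|_4^4\le9\kappa\|\eta\|_2^4$. Hölder's inequality $\|\eta\|_2^3\le\|\eta\|_1\|\eta\|_4^2$ now gives $\|\eta\|_2\le3\sqrt\kappa\|\eta\|_1$. Thus

$$\sum_{i\in T}|\eta_i|\le\sqrt t\,\|\eta\|_2\le\tfrac14\|\eta\|_1 .$$

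All negative entries of $\eta$ lie in $T$. Consequently $\langle u,c\rangle=\sum_i\eta_i\ge\|\eta\|_1/2\ge\|\eta\|_2/2>\rho/3$. □

Both sides of the inequality defining $\kappa(a)$ are quadratic in $a$. Nevertheless, the constraint is convex.

**Proposition 2.** *For all nonzero $a,a'\ge0$,*

$$
\sum_ia_ia_i'\langle u,z_i\rangle^2\langle v,z_i\rangle^2\preceq\sqrt{\kappa(a)\kappa(a')}\;\frac{Q_a(u)Q_{a'}(v)+Q_{a'}(u)Q_a(v)}2. \tag{3}
$$

*In particular, $\kappa(a+a')\le\max(\kappa(a),\kappa(a'))$, and the solutions of (2) together with $0$ form a convex cone.*

*Proof.* Choose coordinates in which $Q_a(u)=\|u\|^2$ and $Q_{a'}(u)=u^T\Lambda u$, with $\Lambda$ positive and diagonal. Let $\ell_i$ be the form $\langle\cdot,z_i\rangle$ in these coordinates. Fix a positive $\tilde{\mathbb E}$, and extend it and the $\ell_i$ complex-linearly, keeping $u,v$ real. For $s\in\mathbb C$ put

$$
f_i=\ell_i(\Lambda^su)\,\ell_i(v),\qquad g_i=\ell_i(u)\,\ell_i(\Lambda^{-s}v),\qquad \Psi(s)=\sum_ia_ia_i'\,\tilde{\mathbb E}[f_ig_i].
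$$

The function $\Psi$ is a finite sum of exponentials with real frequencies. It is therefore entire and bounded on the strip $|\operatorname{Re}s|\le1/2$.

Suppose $\operatorname{Re}s=1/2$. Apply the definition of $\kappa$ to the real and imaginary parts of $\Lambda^su$ and of $\Lambda^{-s}v$, and add. This gives

$$
\sum_ia_i^2|f_i|^2\preceq\kappa(a)\,Q_{a'}(u)Q_a(v),\qquad \sum_ia_i'^2|g_i|^2\preceq\kappa(a')\,Q_{a'}(u)Q_a(v).
$$

The Cauchy-Schwarz inequality for $\tilde{\mathbb E}$ yields $|\Psi(s)|\le\sqrt{\kappa(a)\kappa(a')}\,\tilde{\mathbb E}[Q_{a'}(u)Q_a(v)]$.

If $\operatorname{Re}s=-1/2$, we attach the weights the other way:

$$
\sum_ia_i'^2|f_i|^2\preceq\kappa(a')\,Q_a(u)Q_{a'}(v),\qquad \sum_ia_i^2|g_i|^2\preceq\kappa(a)\,Q_a(u)Q_{a'}(v).
$$

Hence $|\Psi(s)|\le\sqrt{\kappa(a)\kappa(a')}\,\tilde{\mathbb E}[Q_a(u)Q_{a'}(v)]$.

By Hadamard's three-lines theorem, $\Psi(0)$ is at most the geometric mean of the two bounds, and so at most their arithmetic mean. Since $\tilde{\mathbb E}$ was arbitrary, (3) follows. The remaining claims follow by expanding $F_{a+a'}$ and noting that $\kappa$ is invariant under scaling of $a$. □

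Inequality (3) is linear in $a'$ once $\kappa(a')$ is bounded. This leads to a rescaling procedure similar in spirit to that of Chubanov [25].

**Proposition 3.** *Given $S\subseteq\{1,\dots,n\}$ and $t>0$, in time polynomial in $n$, $D$ and $\log(1/\rho)$ one can either find weights supported on $S$ that satisfy (2), or correctly report that all nonzero weights supported on $S$ have $\kappa>1/(10^5t)$.*

*Proof.* Let $\kappa_0=1/(144t)$ and $\tau=\rho^2/(4n)$. Start with $a_i=1$ on $S$ and $a_i=0$ elsewhere. While $a\ne0$, find $\tilde{\mathbb E}$ feasible in (1) with $V=\tilde{\mathbb E}F_a\ge\kappa(a)/2$. If $V\le\kappa_0/2$, return $a$, which satisfies (2). Otherwise form the probability vectors

$$
p_i=\frac{a_i^2}{V}\,\tilde{\mathbb E}[\langle u,z_i\rangle^2\langle v,z_i\rangle^2],\qquad q_i=\frac{a_i}2\,\tilde{\mathbb E}[Q_i(u)Q_a(v)+Q_a(u)Q_i(v)].
$$

Divide each $a_i$ by $1+3p_i-q_i/2$, and then set all entries below $\tau$ to zero. If $a$ becomes zero, make the negative report.

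Each divisor lies in $[1/2,4]$, and their product is at least

$$\prod_i(1+3p_i)\prod_i(1-q_i/2)\ge4\cdot\tfrac12=2 .$$

Thus every term of $\sum_{a_i>0}\log_2(4a_i/\tau)$ is still nonnegative after the division, and the sum falls by at least one per round. There are at most $n\log_2(4/\tau)$ updates.

Now suppose that some $a^*$ supported on $S$ has $\kappa(a^*)\le1/(10^5t)\le\kappa_0/576$. Normalize it to have sum one, and set its entries below $\tau$ to zero. This lowers $Q_{a^*}(u)$ by at most $2n\tau\|u\|^2=\rho^2\|u\|^2/2$, which is at most half its value. So the modified vector has $\kappa(a^*)\le\kappa_0/144$.

We claim that the support of $a$ always contains that of $a^*$, and that the ratios $\phi_i=a_i^*/a_i$ on the support of $a$ have sum at most one. This holds initially. In a round with an update, $\kappa(a)\le2V$ and $\kappa(a^*)\le2V/144$, so (3) gives

$$\sum_i\phi_ip_i\le\frac16\sum_i\phi_iq_i .$$

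The division therefore changes $\sum_i\phi_i$ by $\sum_i\phi_i(3p_i-q_i/2)\le0$. It follows that $a_i\ge a_i^*\ge\tau$ on the support of $a^*$, so none of these entries is removed. This proves the claim, and the negative report is never made. □

## 5 Relationship between the Parameters and the Error Rates

The algorithm takes error budgets $t_+,t_->0$ and runs the ellipsoid method in $\mathbb R^D$, starting from the ball of radius $2$ about the origin.

1. Let $u$ be the center of the ellipsoid. For each class $y$, apply Proposition 3 with budget $t_y$ to the errors of $u$ in $I_y$.
2. If both reports are negative, return $u$.
3. Otherwise normalize one of the weight vectors found, and form $c$ as in Proposition 1. Cut the ellipsoid by $\{u':\langle u'-u,c\rangle\ge0\}$ and repeat. Report *failure* if $c=0$ or if the number of cuts exceeds $2D(D+1)\log(6\sqrt n/\rho)$.

We state three theorems, which are proved in Section 7. The first describes the algorithm on an arbitrary training set.

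**Theorem 1.** *The algorithm runs in time polynomial in $n$, $d$ and $\log(1/\rho)$. If it fails, no $u\ne0$ has at most $t_y$ margin errors in $I_y$ for both $y$. If it returns $u$, then all nonzero weights supported on the errors of $u$ in $I_y$ have $\kappa>1/(10^5t_y)$.*

To bound the error rates, we must show that a large set of errors supports weights with small $\kappa$. The second theorem supplies them. It assumes no lower bound on the covariance. For a random variable, $\|\cdot\|_p$ denotes the $L_p$ norm.

**Theorem 2.** *Let $r\ge1$ and $p\ge2+\log_2r$. Suppose that a random vector $X\in\mathbb R^k$ satisfies*

$$\|X^TMX-\operatorname{tr}M\|_p\le\sqrt r\,\|M\|_F+r\|M\|\qquad\text{for all symmetric }M. \tag{4}$$

*Then for each $\epsilon>0$ there is a weight $a=a(X)\in[0,1]$ with $\Pr(a=1)\ge1/2$ such that $N=\mathbb E[aXX^T]+\epsilon I$ satisfies*

$$\mathbb E[a^2\langle u,X\rangle^2\langle v,X\rangle^2]\preceq16000\,r\,N(u)N(v).$$

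For the main theorem we need two definitions. A *reference distribution* is a distribution $U$ on some $\mathbb R^k$, with mean zero and identity covariance, of one of the following types.

- **Type 1.** The coordinates $\xi_i$ are independent and $\mathbb E\exp(\xi_i^2/4)\le2$. Examples are the standard Gaussian and the uniform distribution on $\{\pm1\}^k$.
- **Type 2.** The Poincaré inequality $\operatorname{Var}f\le25\,\mathbb E\|\nabla f\|^2$ holds for all locally Lipschitz $f$. By the recent resolution of the Kannan-Lovász-Simonovits conjecture, this includes every isotropic log-concave distribution (see [26] for this constant, and also [27]).

Other fixed constants in these definitions would only change $C$.

Let $R\ge1$ and $B\ge0$. A measure $\mu$ on $\mathbb R^d$ is *$(R,B)$-close to $U$* if it is the image, under $(\xi,h)\mapsto T(\xi+h)$, of a measure on pairs whose $\xi$-marginal is at most $R\cdot U$ and under which $\|h\|\le B$ almost everywhere. Here $T:\mathbb R^k\to\mathbb R^d$ is any affine map, and $h$ may depend on $\xi$ in any way.

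**Theorem 3.** *Let $P_+,P_-$ be any distributions on $\mathbb R^d$, and let $\nu_+,\nu_-,\delta\in(0,1]$. Suppose that some $u^*\ne0$ has margin error probability at most $\nu_y$ under $P_y$ for both $y$. Draw*

$$n_y\ge C\,\frac{d^4}{\nu_y}\log\frac2{\nu_y\delta}$$

*independent points from $P_y$, and let an adversary who sees the data replace up to $\nu_yn_y$ of them. With probability at least $1-\delta$, the algorithm with $t_y=3\nu_yn_y$ returns a classifier $(w,b)$ with the following property. For both $y$, and for every measure $\mu\le P_y$ that is $(R,B)$-close to a reference distribution of type $j\in\{1,2\}$,*

$$\mu\{x:y(\langle w,x\rangle+b)\le0\}\le C\,\nu_y\Big(B^2+\log^j\frac{2R}{\nu_y}\Big). \tag{5}$$

The case $\mu=P_y$ is the result in the abstract. Since (5) holds for all $\mu$, $R$, $B$ and references simultaneously, these may be chosen after the fact. Let $e_y$ be the error probability of the returned classifier under $P_y$.

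**Corollary 1.** *Under the hypotheses of Theorem 3 and on the same event, the following hold for every reference distribution $U$ of type $j$.*

1. *If $U'$ is an affine image of $U$ and the Rényi divergence $\Delta=\log\int(dP_y/dU')^2\,dU'$ is finite, then $e_y\le C\nu_y(\Delta+\log(2/\nu_y))^j$.*
2. *If $P_y$ is an affine image of a distribution at quadratic Wasserstein distance $W$ from $U$, then $e_y\le C\big(W\sqrt{\nu_y}+\nu_y\log^j(2/\nu_y)\big)$.*
3. *With no further assumption, $e_y\le C\nu_y(d+\log(2/\nu_y))$.*

The same method applies to the total error. On the cube it needs no margin assumption.

**Corollary 2.** *Consider any distribution on $\{\pm1\}^d\times\{\pm1\}$ whose feature marginal has collision entropy at least $d-\Delta$ bits. Let $\mathrm{opt}$ be the least error probability of a linear classifier, let $0<\epsilon\le1/2$, and put $\nu=\mathrm{opt}+\epsilon$. Without knowing $\Delta$ or $\mathrm{opt}$, one can find from independent samples, with probability at least $1-\delta$ and in time polynomial in $d$, $1/\epsilon$ and $\log(1/\delta)$, a linear classifier with error at most $C\nu(\Delta+\log(2/\nu))$.*

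**Remark.** *For Neyman-Pearson classification at level $\alpha$, suppose that bounds on $R$ and $B$ are known for $P_-$. Choose $\nu_-$ so that the right side of (5) is at most $\alpha$, and try $t_+=1,2,\dots$ until the algorithm succeeds. The conclusion of Theorem 1 about a returned classifier only gets stronger as $t_+$ decreases. Hence (5) holds, with probability $1-\delta$, for any fixed $\nu_+$ meeting the hypotheses of Theorem 3, and this value need not be known.*

**Remark.** *The ordinary 2ν-SVM has no such guarantee. Let $s=\nu/(2-\nu)$, and let $P_-$ be uniform on $[-2s,-s]$. Let $P_+$ be uniform on $[s,2s]$ with probability $1-\nu$ and uniform on $[-2,-1]$ otherwise. Both densities are $O(1/\nu)$ relative to the Gaussian, so Theorem 3 gives error rates $O(\nu\log(2/\nu))$. The two means are equal, so the population version of $(D_{2\nu})$ is trivial for all parameters.*

**Remark.** *Every distribution on the cube has $\Delta\le d$. By [5], the dependence on $\Delta$ in Corollary 2 cannot be removed unless NP = RP. Replacing $\Delta$ by a smaller power of $\Delta$ would improve polynomially on the dimension dependence of [6, 7] for all Boolean data.*

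## 6 Conclusion

The parameters of the 2ν-SVM bound its training errors when it succeeds, but a single outlier can prevent success. Requiring the weights to be spread relative to every hyperplane removes this defect while keeping the constraint convex. The resulting algorithm succeeds whenever the requested numbers of margin errors are attainable. For a class obtained from a reference distribution by reweighting and displacement, its loss is polylogarithmic in the density ratio and quadratic in the displacement. Our constants are large and each round solves a semidefinite program, so the result concerns what is possible in polynomial time and is not yet a practical method. We leave open a version for nonlinear kernels and the optimality of the dependence on $R$ and $B$.

## 7 Proof of Theorems

*Proof of Theorem 1.* The running time and the statement about a returned classifier follow from Proposition 3. Suppose that a unit vector $u^*$ meets both budgets. Each vector $c$ is a nonnegative combination of errors of the current center $u$, so $\langle u,c\rangle\le0$. Also $\|c\|\le\sqrt n$, and $\langle u^*,c\rangle>\rho/3$ by Proposition 1. Thus $c\neq0$, and the ball of radius $\rho/(3\sqrt n)$ about $u^*$ survives every cut. Each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2(D+1))}$ [24]. The limit on the number of cuts is therefore never exceeded. □

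The idea behind Theorem 2 is that (4) permits only $O(r)$ directions of small second moment. We cap the influence of each point in those directions, and use (4) directly in the others.

*Proof of Theorem 2.* We begin with two facts about an arbitrary weight $a(X)\in[0,1]$ and the matrix $A=\mathbb E[aXX^T]$.

*Step 1: a fourth moment bound.* Let $M$ be symmetric with $\|M\|_F=1$. Let $\Pi$ project onto its eigenvectors whose eigenvalues exceed $r^{-1/2}$ in absolute value, so that $\operatorname{rank}\Pi\le r$. Put $M'=M\Pi$ and $M''=M-M'$. Since $|\operatorname{tr}M'|\le\sqrt r$, condition (4) gives

$$\|X^TM''X-\operatorname{tr}M\|_2\le3\sqrt r.$$

Let $Z=\|\Pi X\|^2$. By (4), $\|Z\|_p\le3r$, and hence $\mathbb E[Z^2\mathbf 1_{Z>6r}]\le9r^22^{-(p-2)}\le9r$. Now $(X^TM'X)^2$ is bounded both by $Z\|MX\|^2$ and by $Z^2$. Using the first bound when $Z\le6r$ and the second otherwise,

$$\mathbb E[a^2(X^TM'X)^2]\le6r\operatorname{tr}(MAM)+9r.$$

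Combining these estimates and using homogeneity, every symmetric $M$ satisfies

$$\mathbb E[a^2(X^TMX)^2]\le3(\operatorname{tr}M)^2+54r\|M\|_F^2+18r\|A^{1/2}M\|_F^2 .$$

For a general $M$, apply this to $(M+M^T)/2$. By convexity, the same bound holds with its last term replaced by $9r(\|A^{1/2}M\|_F^2+\|A^{1/2}M^T\|_F^2)$. Rules 3 and 4 now give

$$\mathbb E[a^2\langle u,X\rangle^2\langle v,X\rangle^2]\preceq57r\|u\|^2\|v\|^2+9r\big(A(u)\|v\|^2+\|u\|^2A(v)\big). \tag{6}$$

*Step 2: few eigenvalues are small.* Let $J=\lceil16r\rceil$, and suppose that $\Pr(a=1)\ge1/2$. We claim that $A$ has fewer than $J$ eigenvalues below $1/4$. Otherwise some projection $\Pi$ of rank $J$ has $\operatorname{tr}(\Pi A)<J/4$. Conditionally on $a=1$, the mean of $\|\Pi X\|^2$ is then below $J/2$. By Jensen's inequality and (4),

$$\frac{J^2}8\le\mathbb E(\|\Pi X\|^2-J)^2\le(\sqrt{rJ}+r)^2\le\Big(\frac{5J}{16}\Big)^2,$$

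which is false.

*Step 3: choice of the weight.* For any matrix $0\le A\le\mathbb E XX^T$, let $N=A+\epsilon I$. Let $\beta$ be the reciprocal of the $J$th smallest eigenvalue of $N$, with $\beta=0$ if $k<J$. Let $H$ be the positive part of $N^{-1}-\beta I$. It commutes with $A$, has rank below $J$, and satisfies $H\le N^{-1}$. Therefore $\operatorname{tr}(HA)\le J$. Define

$$a_A(x)=\frac1{\max(1,\ x^THx/(2J))}.$$

The map $A\mapsto\mathbb E[a_A(X)XX^T]$ is continuous and sends the compact convex set $\{0\le A\le\mathbb EXX^T\}$ into itself. By Brouwer's theorem it has a fixed point $A$. We take $a=a_A$.

We always have $aX^THX\le2J$, with equality when $a<1$. Since $\mathbb E[aX^THX]=\operatorname{tr}(HA)\le J$, it follows that $\Pr(a<1)\le1/2$. Step 2 then gives $\beta\le4$.

*Step 4: the certificate.* Write $u=u_1+u_2$, where $u_1$ is the projection onto the eigenvectors of $N$ with eigenvalues below $1/8$, and split $v$ in the same way. On that subspace $N^{-1}\le2H$. By Cauchy-Schwarz,

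$$a\langle u_1,X\rangle^2\le2aX^THX\cdot N(u_1)\le4JN(u),$$

and so $a\langle u,X\rangle^2\le8JN(u)+2a\langle u_2,X\rangle^2$. Two applications of rule 2 give

$$
a^2\langle u,X\rangle^2\langle v,X\rangle^2\preceq8JN(u)\,a\langle v,X\rangle^2+16J\,a\langle u_2,X\rangle^2N(v)+4a^2\langle u_2,X\rangle^2\langle v_2,X\rangle^2 .
$$

Take expectations. Since $A(v)\le N(v)$ and $A(u_2)\le N(u)$, the first two terms contribute at most $24J\,N(u)N(v)$. For the last term use (6), together with $\|u_2\|^2\le8N(u)$ and $\|v_2\|^2\le8N(v)$. It contributes at most $4(57\cdot64+144)\,r\,N(u)N(v)$. As $J\le17r$, the total coefficient is at most $16000r$. □

Three lemmas lead to Theorem 3. The first verifies (4) after reweighting and displacement.

**Lemma 1.** *Let $U$ be a reference distribution of type $j$. Suppose that $\xi$ has density at most $1/\theta$ with respect to $U$, where $0<\theta\le1$, and that $\|h\|\le B$. Then $X=(\xi+h,1)$ satisfies the hypotheses of Theorem 2 with some $r\le C(B^2+\log^j(2/\theta))$.*

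*Proof.* Under $U$ itself, for all $p\ge2$ and all symmetric $M$,

$$\|\xi^TM\xi-\operatorname{tr}M\|_p\le C\big(p^{j/2}\|M\|_F+p^j\|M\|\big). \tag{7}$$

For $j=1$ this is the moment form of the Hanson-Wright inequality [28].

For $j=2$, recall that a Poincaré inequality implies that all moments are finite. Let $f$ have median zero, and put $g=\operatorname{sgn}(f)|f|^{p/2}$. Then $g$ has median zero, so $\mathbb Eg^2\le2\operatorname{Var}g$. The Poincaré and Hölder inequalities give $\|f\|_p^p\le Cp^2\|f\|_p^{p-2}\|\nabla f\|_p^2$. Hence $\|f-\mathbb Ef\|_p\le Cp\|\nabla f\|_p$, whatever the median of $f$. Taking $f=\|M\xi\|$ shows that $\|M\xi\|$ has $L_p$ norm at most $\|M\|_F+Cp\|M\|$. Taking $f=\xi^TM\xi$ then proves (7).

Now set $p=C_0(1+\log(1/\theta)+B^{2/j})$ and $s=p^j$, where $C_0\ge2$ will be chosen last. Passing from $U$ to the law of $\xi$ multiplies $L_p$ norms by at most $\theta^{-1/p}\le e$. Appending a zero coordinate changes the trace term by at most $\|M\|$. Thus $X_0=(\xi,0)$ satisfies

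$$\|X_0^TMX_0-\operatorname{tr}M\|_p\le C(\sqrt s\|M\|_F+s\|M\|).$$

Applied to $M^2$, this shows that $\|MX_0\|$ has $L_p$ norm at most $C(\|M\|_F+\sqrt s\|M\|)$. Since $\|X-X_0\|^2\le B^2+1\le2s$,

$$|X^TMX-X_0^TMX_0|\le2\sqrt{2s}\,\|MX_0\|+2s\|M\|.$$

So (4) holds with $r=C_1p^j$, where $C_1\ge1$ does not depend on $C_0$. Choose $C_0$ so large that $p\ge2+\log_2(C_1p^2)$ whenever $p\ge C_0$. □

We next define a population version of $\kappa$. For a random vector $Y\in\mathbb R^D$ with $0<\mathbb E\|Y\|^4<\infty$, let

$$Q_Y(u)=\mathbb E\langle u,Y\rangle^2+\rho^2\|u\|^2\,\mathbb E\|Y\|^2,\qquad F_Y(u,v)=\mathbb E[\langle u,Y\rangle^2\langle v,Y\rangle^2],$$

and let $\kappa(Y)$ be the least $\kappa$ with $F_Y\preceq\kappa Q_Y(u)Q_Y(v)$.

Let $P$ be a distribution on the unit sphere of $\mathbb R^D$, and let $E_u$ be the set of unit vectors $z$ with $\langle u,z\rangle\le0$. Call $E_u$ *$\nu$-heavy* if there is such a $Y$ with

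$$\kappa(Y)\le\frac1{10^7\nu}\qquad\text{and}\qquad\Pr\big(Y\neq0,\ Y/\|Y\|\in\cdot\,\big)\le P(\,\cdot\cap E_u).$$

**Lemma 2.** *Let $\nu\in(0,1]$ and $y\in\{\pm1\}$. Let $\mu$ be $(R,B)$-close to a reference distribution of type $j$, and suppose that its image under $x\mapsto z(x,y)$ is at most $P$. If $E_{\hat u}$ is not $\nu$-heavy, then $m=\mu\{x:z(x,y)\in E_{\hat u}\}$ is at most $C\nu(B^2+\log^j(2R/\nu))$.*

*Proof.* We may assume $m\ge\nu$, and we have $m\le1$. Restrict the measure on pairs $(\xi,h)$ to those for which $z(T(\xi+h),y)\in E_{\hat u}$, and normalize it. Then $\xi$ has density at most $R/\nu$. By Lemma 1, Theorem 2 applies to $X=(\xi+h,1)$ with $r\le C(B^2+\log^j(2R/\nu))$.

There is a linear map $L$ with $LX=y(T(\xi+h),1)$, and in particular $\|LX\|\ge1$. Take $a$ and $N$ from Theorem 2 with $\epsilon=\rho^2/(2\|L\|^2)$. Using an independent coin, let $Y=\sqrt a\,LX$ with probability $m$, and $Y=0$ otherwise. The direction of $Y$ satisfies the domination condition in the definition of heaviness.

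Since $\mathbb E[a\|LX\|^2]\ge1/2$, we have $Q_Y(u)\ge mN(L^Tu)$. Therefore

$$F_Y\preceq16000\,rm\,N(L^Tu)N(L^Tv)\preceq\frac{16000\,r}m\,Q_Y(u)Q_Y(v).$$

As $E_{\hat u}$ is not $\nu$-heavy, $16000r/m>1/(10^7\nu)$, which is the claim. □

The last lemma transfers heaviness to a sample. It uses three standard results.

- *Matrix Bernstein inequality* [29]. Suppose that $n$ independent, identically distributed matrices of order $q$ lie between $0$ and $bI$ and have mean at most $\sigma I$. Their average deviates from its mean by more than $x$ in norm with probability at most $2q\exp(-nx^2/(2b(\sigma+x/3)))$.
- *Packing bound* [30]. In a class of VC dimension $D$, a family of sets whose pairwise symmetric differences have probability above $\nu$ has at most $(C/\nu)^D$ members.
- *Relative deviation bound* [31]. In a class of VC dimension $O(D)$, if $n\ge C\nu^{-1}(D\log(2/\nu)+\log(2/\delta))$, then with probability at least $1-\delta/2$ every set of probability at most $\nu$ contains at most $2\nu n$ sample points.

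**Lemma 3.** *Let $z_1,\dots,z_n$ be independent draws from $P$, where $n\ge CD^4\nu^{-1}\log(2/(\nu\delta))$ and $\nu,\delta\in(0,1]$. With probability at least $1-\delta$ the following holds. For every $\nu$-heavy $E_{\hat u}$, and after the deletion of any $\nu n$ or fewer points, the remaining points in $E_{\hat u}$ support nonzero weights with $\kappa(a)\le1/(3\cdot10^5\nu n)$.*

*Proof.* First fix one heavy set with witness $Y$, and put $K=1/(10^7\nu)$. By the domination condition, the sample can be coupled with independent copies $Y_i$ of $Y$ so that each $Y_i$ is either zero or a positive multiple of $z_i$, and in the latter case $z_i$ lies in the heavy set.

Let $\Sigma=\mathbb EYY^T$, and let $G=\Sigma+\rho^2(\operatorname{tr}\Sigma)I$ be the matrix of $Q_Y$. The vector $W=G^{-1/2}Y$ satisfies $\mathbb EWW^T\le I$ and $F_W\preceq K\|u\|^2\|v\|^2$. Summing over coordinate vectors $v$ gives $\mathbb E[\|W\|^2\langle u,W\rangle^2]\le KD\|u\|^2$. Let $b=12KD$ and $\bar W=W\mathbf 1_{\|W\|^2\le b}$. Then

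$$\mathbb E\bar W\bar W^T\ge\mathbb EWW^T-I/12 .$$

Apply the matrix Bernstein inequality to $\bar W_i\bar W_i^T$, which has norm at most $b$ and mean at most $I$, with $x=1/12$. Apply it also to $(\bar W_i\otimes\bar W_i)(\bar W_i\otimes\bar W_i)^T$ with $x=K$. This matrix has norm at most $b^2$. Its mean is at most $bI$, because $\mathbb E(\bar W^TM\bar W)^2\le b\,\mathbb E\|M\bar W\|^2\le b\|M\|_F^2$. Except with probability $4D^2\exp(-\nu n/D^3)$, we obtain

$$
\sum_i\bar W_i\bar W_i^T\ge n(\mathbb EWW^T-I/6),\qquad\sum_i\langle u,\bar W_i\rangle^2\langle v,\bar W_i\rangle^2\preceq2Kn\|u\|^2\|v\|^2, \tag{8}
$$

where the second relation uses rule 3.

Now delete any $3\nu n$ or fewer indices. By Cauchy-Schwarz and the second part of (8), their contribution to $\sum_i\langle u,\bar W_i\rangle^2$ is at most $\sqrt{3\nu n\cdot2Kn}\,\|u\|^2\le n\|u\|^2/12$. Set $a_i=\|Y_i\|^2$ for indices that are neither truncated nor deleted, and $a_i=0$ otherwise. Then

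$$\sum_ia_iz_iz_i^T\ge n(\Sigma-G/4).$$

Taking traces and using $\operatorname{tr}G\le2\operatorname{tr}\Sigma$ gives $\sum_ia_i\ge n\operatorname{tr}\Sigma/2$. Together these show that $Q_a\ge nQ_Y/4$. By (8), $F_a\preceq2KnQ_Y(u)Q_Y(v)$. Hence

$$\kappa(a)\le\frac{32K}n\le\frac1{3\cdot10^5\,\nu n}.$$

It remains to treat all heavy sets at once. The sets $E_u$ have VC dimension at most $D$. Choose a maximal family of heavy sets whose pairwise symmetric differences have probability above $\nu$. By the packing bound and the choice of $n$, the preceding conclusion holds for every member with probability at least $1-\delta/2$.

Any heavy set differs from some member by a set of probability at most $\nu$. By the relative deviation bound, with probability at least $1-\delta/2$ all such differences contain at most $2\nu n$ sample points. Deleting these along with the given $\nu n$ points proves the lemma. □

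*Proof of Theorem 3.* By the Chernoff bound, with probability at least $1-\delta/2$ the vector $u^*$ has at most $2\nu_yn_y$ margin errors in each original sample. After the replacements it has at most $t_y$, so by Theorem 1 the algorithm returns some $\hat u$.

For each $y$, apply Lemma 3, with confidence parameter $\delta/4$, to the image of $P_y$ under $z(\cdot,y)$. Suppose that $E_{\hat u}$ were $\nu_y$-heavy for this distribution. Then the errors of $\hat u$ among the unreplaced points of $I_y$ would support weights with $\kappa\le1/(10^5t_y)$, contrary to Theorem 1. So $E_{\hat u}$ is not $\nu_y$-heavy, and Lemma 2 gives (5) for every admissible $\mu$. □

*Proof of Corollary 1.* In each case we choose $\mu\le P_y$ and add the omitted mass to (5).

For part 1, restrict $P_y$ to the set where $dP_y/dU'\le R=e^\Delta/\nu_y$, and take $B=0$. By Markov's inequality the omitted mass is at most $\nu_y$.

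For part 2, take an optimal coupling, so that $\xi\sim U$ and $\mathbb E\|h\|^2=W^2$. Restrict it to $\|h\|^2\le B^2=W/\sqrt{\nu_y}$, and take $R=1$. The omitted mass is at most $W\sqrt{\nu_y}$.

For part 3, restrict $P_y$ to a ball $\|x\|\le s$, with $s>0$, that omits mass at most $\nu_y$. Let $\xi$ be independent and uniform on $\{\pm1\}^d$, and put $h=x/s-\xi$. Then $x=s(\xi+h)$, with $R=1$ and $B=\sqrt d+1$. □

*Proof of Corollary 2.* Every linear threshold function on the cube has a representation without ties whose coefficients are integers of size $D^{O(D)}$ [32]. So for a suitable $\rho=D^{-O(D)}$, some classifier has margin error probability $\mathrm{opt}$.

Draw $n=\lceil CD^4\epsilon^{-1}\log(2/(\epsilon\delta))\rceil$ examples, and run the algorithm with all the $z_i$ in a single group. Theorem 1 and its proof apply unchanged. Try $t=1,2,\dots,n$ and keep the first classifier $\hat u$ returned. By the Chernoff bound, with probability at least $1-\delta/2$ this occurs at some $t\le\lceil2\nu n\rceil\le3\nu n$.

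Let $P$ be the law of $z(x,y)$. By Lemma 3 and Theorem 1, except with a further probability $\delta/2$, the set $E_{\hat u}$ is not $\nu$-heavy. Discard the feature vectors whose marginal density relative to the uniform distribution exceeds $R=2^\Delta/\nu$. Their mass is at most $\nu$. For each label $y$, the remaining measure $x\mapsto\Pr(x,y)$ is $(R,0)$-close to the uniform distribution, and its image under $z(\cdot,y)$ is at most $P$. Applying Lemma 2 to these two measures completes the proof. □
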